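# CERTIFYING THAT FEDERATED LEARNING DOES NOT NEED DOMAIN-AWARE CAPACITY: 2 LABELS PER CLIENT FOR A SHARED HEAD, 2C WITH CLASS BIASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before training one head per domain, a federation would like to establish from a few labels that a simpler predictor is good enough. We determine what such a certificate costs under log-loss. The goal is to certify that client-specific linear corrections of norm at most $B$ gain at most $\varepsilon$ on average, with no distributional assumption beyond bounded features. For a shared predictor and $n\ge2$ labels per client, the optimal number of clients is $\Theta(L+L^4/n^3)$, where $L=B/\varepsilon$. The constants are independent of the dimension, the number of classes and the predictor. Allowing each client its own class biases changes the answer. With $C$ classes and $\varepsilon$ polynomially small in $C$, no number of clients suffices when $n\le2C-1$. For fixed $B$, $C$ and $n\ge2C$, the optimal number is $\Theta(\varepsilon^{-4C})$. Both certificates use one round and one real number per client. The threshold $2C$ arises because class biases suffice only if certain flows between classes are reversible, and reversibility can fail along a cycle through all the classes.

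## 1 INTRODUCTION

Clients in federated learning (McMahan et al., 2017) can share one predictor, adjust its class biases (Saerens et al., 2002), or train their own heads (Zhong et al., 2023). Anonymous (2027) calls these levels shared, prior-aware and domain-aware, and proposes to stop at the first level that can be certified sufficient. Those certificates add a population information gap to a bound on training quality. Neither term is directly observed. The rule is calibrated on controlled distributions, and nonvacuous certificates for real data are left open. We ask whether sufficiency can be certified from the data that clients actually hold, and how much data this requires.

A client with few labels cannot fit its own head and compare losses. Pooling the data does not settle the question either, because corrections that help different clients can cancel. The server must accumulate weak evidence from many clients, each with an unknown feature distribution. At the prior-aware level, it must do so without being able to estimate any client's biases.

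One might expect the biases to cost little. There are only $C-1$ of them per client, and conditional likelihood eliminates them using two observations (Chamberlain, 1980). We show that they instead multiply the exponent of $1/\varepsilon$ by $C$. Our contributions are as follows.

1. We determine the number of clients needed for a shared certificate up to universal constants, for every local sample size. The optimal procedure is one pass of online least squares on each client.
2. We prove that a prior-aware certificate needs at least $2C$ labels per client, even at tolerance of order $C^{-8}$. With fewer labels, a population in which biases suffice can be indistinguishable from one in which every prior-aware predictor is suboptimal.
3. We construct a prior-aware certificate from exactly $2C$ labels per client. Its cost does not depend on the dimension, the size of the logits or the size of the biases. A matching lower bound shows that its exponent $4C$ is optimal.

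## 2 RELATED WORK

**Capacity selection from small samples.** The hierarchy and the certify-or-abstain formulation come from Anonymous (2027). Kong & Valiant (2018) estimate the performance of the best linear predictor from fewer samples than learning requires. They treat one distribution, and their classification results assume Gaussian features and a logistic model. Aliakbarpour et al. (2024) find an exact per-task threshold for learning a shared representation for realizable halfspaces. We study certification, and our soundness guarantees cover arbitrary label laws.

**Distribution testing.** The closest precedent is the conditional independence test of Canonne et al. (2018). With two classes, two feature values and a constant score, biases suffice exactly when label and feature are independent given the client. The threshold $4$ and exponent $8$ are implicit in their analysis of that case. We borrow their use of squared polynomial constraints, finite differences and heavy bins that mask light ones. Our shared lower bound adapts the constructions behind the $k^{2/3}$ rate for closeness testing (Chan et al., 2014; Diakonikolas & Kane, 2016). These works concern finite alphabets, as does that of Garg et al. (2023), who test the average of heterogeneous sources.

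**Regularized and online tests.** The discrepancy $Q$ in Section 4.1 is of the type introduced by Harchaoui et al. (2007) and analyzed by Hagrass et al. (2024). Testing through online prediction appears in Shekhar & Ramdas (2024), and our potential argument is standard for online least squares (Cesa-Bianchi et al., 1996). We combine these ideas to obtain moment bounds valid from $n=2$, and we relate them to log-loss without a lower bound on curvature.

**Fixed-effects logit models.** The prior-aware model is the multinomial logit model of Chamberlain (1980). Bei et al. (2026) give specification tests for such panel models, focusing on binary responses, with asymptotic validity and consistency against fixed alternatives. We need finite-sample power uniformly over all populations with a given predictive gain. Our cycle identities are instances of Kolmogorov's reversibility criterion (Kelly, 1979).

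## 3 CERTIFICATION FRAMEWORK

### 3.1 Problem Setting and Capacity Gains

The frozen representation $Z$ lies in the unit ball of $\mathbb R^p$, and $Y\in[C]$ with $C\ge2$. A *client* is a law $P$ of $(Z,Y)$ and serves as its own domain context. A *population* is a law $\Pi$ over clients. An audit draws $M$ independent clients from $\Pi$ and $n$ independent examples from each.

A bounded measurable score $s(z)\in\mathbb R^C$ is fixed before the audit. It may come from any training protocol. Write $R_P(f)=\mathbb E_P[-\log\operatorname{softmax}(f(Z))_Y]$. For $B\ge1$, the gains from domain-aware capacity at the two levels are

$$G_{\rm Sh}(P)=R_P(s)-\inf_{\|W\|_F\le B}R_P(s+Wz),$$

$$G_{\rm PA}(P)=\inf_{b\in\mathbb R^C}R_P(s+b)-\inf_{b\in\mathbb R^C,\ \|W\|_F\le B}R_P(s+b+Wz).$$

A constant coordinate in $Z$ makes the corrections affine. We call $P$ *Sh-exact* if $P(\cdot\mid z)=\operatorname{softmax}(s(z))$, and *PA-exact* if $P(\cdot\mid z)=\operatorname{softmax}(s(z)+b_P)$ for some $b_P\in\mathbb R^C$. A population is exact if almost all its clients are. Feature laws may vary arbitrarily between clients.

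**Definition 1** (Certificate). For $A\in\{\mathrm{Sh},\mathrm{PA}\}$, a certificate is a randomized rule that either certifies or abstains, with two properties.

- *Soundness:* if $\mathbb E_\Pi G_A>\varepsilon$, it certifies with probability at most $1/3$.
- *Nonvacuity:* if $\Pi$ is $A$-exact, it certifies with probability at least $2/3$.

Let $M_A(n)$ be the least $M$ for which a certificate exists for every $p$ and $s$.

Majority voting reduces both errors to $\delta$ at a factor $O(\log(1/\delta))$ in $M$. Throughout, $L=B/\varepsilon$, and $c,K$ denote positive universal constants.

### 3.2 The Cost of the Two Certificates

**Theorem 2** (Shared certificate). *Let $\varepsilon\le1/500$. Then $M_{\rm Sh}(1)=\infty$, and for every $n\ge2$,*

$$c\Big(L+\frac{L^4}{n^3}\Big)\le M_{\rm Sh}(n)\le K\Big(L+\frac{L^4}{n^3}\Big).$$

*The rule attaining the upper bound also certifies with probability at least $2/3$ whenever the mean excess loss of $s$ over the domain-aware Bayes predictor is at most $c\min(n,L)/L^2$.*

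The usual guarantee for fitting a norm-$B$ head requires order $L^2$ labels from each client. An audit with $n\asymp L$ uses that many labels in total. The upper bound also holds when $s$ varies by client, so it covers prior-aware predictors whose biases were fitted on separate data. The next theorem concerns the decision made before the biases are known.

**Theorem 3** (Prior-aware certificate). *Let $\varepsilon\le10^{-7}C^{-8}$.*

*(a) If $n\le2C-1$, then $M_{\rm PA}(n)=\infty$. More precisely, for each $\Lambda>0$, some score with values in $[-\Lambda,0]^C$ requires at least $e^{\Lambda-KC}$ clients.*

*(b) If $2C\le n\le L$, then*

$$\Big(\frac{c}{C^9n\varepsilon}\Big)^{4C}\le M_{\rm PA}(n)\le n^4(\log n)^{2C}\Big(\frac{C^KB}{n\varepsilon}\Big)^{4C}.$$

*In particular, $M_{\rm PA}(n)$ is finite if and only if $n\ge2C$. For fixed $B$, $C$ and $n\ge2C$, it is $\Theta(\varepsilon^{-4C})$ as $\varepsilon\to0$.*

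All lower bounds hold even if the server sees the raw data. The obstruction in (a) does not come from a poorly trained score. The alternative population can be chosen so that every shared score, with any client biases, has excess Bayes loss above $\varepsilon$ (Appendix C.2).

Some restriction on the comparator is necessary. Letting $B\to\infty$ in Theorem 2 rules out distribution-free shared certificates against unrestricted Bayes predictors, in line with Barber (2020).

## 4 FEDERATED CERTIFICATES

### 4.1 Shared Sufficiency by Online Least Squares

Let $h=\operatorname{softmax}(s)$ and define

$$\phi(z,y)=(e_y-h(z))z^\top/\sqrt2,\qquad \Phi=(\phi,\ \phi\otimes\phi)/\sqrt8 .$$

For each example, the client draws a synthetic label $Y'_t\sim h(Z_t)$ and forms $X_t=\Phi(Z_t,Y_t)-\Phi(Z_t,Y'_t)$, so that $\|X_t\|\le1$. Starting from $w_1=0$, it computes

$$\alpha_t=\langle w_t,X_t\rangle,\qquad w_{t+1}=w_t+(1-\alpha_t)X_t,\qquad T=\sum_{t=1}^n\alpha_t .$$

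The server certifies if the average of $T$ is small. For the analysis, put $m=\mathbb EX_1$, $\Sigma=\mathbb EX_1X_1^\top$ and $Q=m^\top(\Sigma+I/n)^{-1}m$.

**Proposition 4** (Local statistic and capacity gain). *For every client and every $n\ge2$,*

$$nQ/4\le\mathbb ET\le2nQ,\qquad \mathbb ET^2\le2n+3n^2Q,\tag{1}$$

$$G_{\rm Sh}\le16BQ+5B\sqrt{Q/n},\qquad Q\le4\,\mathbb E\,\mathrm{KL}\big(P(\cdot\mid Z)\,\|\,h(Z)\big).\tag{2}$$

Every client's message has nonnegative mean, so evidence from different clients cannot cancel in expectation. The quadratic part of $\Phi$ handles predictors that are confidently wrong, where log-loss has almost no curvature.

### 4.2 Prior-Aware Sufficiency by Cycle Identities

For $S\subseteq[C]$ and $b\in\mathbb R^S$, let $q^b(z)$ be the softmax of $s(z)+b$ restricted to $S$. For distinct $i,j\in S$, define the flows

$$a_{ij}(b)=\mathbb E[\mathbf 1\{Y=i\}q_j^b(Z)],\qquad m_{ij}(b)=\mathbb E[\mathbf 1\{Y=i\}q_j^b(Z)Z],$$

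and set $A_{ij}=a_{ij}+a_{ji}\le1$. The *defect* of a simple directed cycle $\gamma$ in $S$ is

$$D_\gamma=\begin{cases}a_{ji}m_{ij}-a_{ij}m_{ji},&\gamma\text{ has two vertices }i<j,\\[2pt] \prod_{(i,j)\in\gamma}a_{ij}-\prod_{(i,j)\in\gamma}a_{ji},&|\gamma|\ge3.\end{cases}\tag{3}$$

A *pattern* is a triple $(S,\gamma,F)$, where $F$ is a list of $2(|S|-|\gamma|)$ directed edges such that $\gamma\cup F$ is strongly connected on $S$.

**Proposition 5** (Cycle witness). *If $P$ is PA-exact, then all defects vanish at every $b$. If $t=G_{\rm PA}(P)/(BC^7)>0$, then there are a pattern, a vector $b\in\mathbb R^S$ and an edge $e_1\in\gamma$ such that*

$$a_e(b)\ge t\ \ (e\in F),\qquad A_e(b)\ge t\ \ (e\in\gamma),\qquad \|D_\gamma(b)\|\ge t\prod_{e\in\gamma\setminus\{e_1\}}\frac{A_e(b)}2 .$$

The witness $b$ is unknown, so the client integrates an estimate of $\|D_\gamma\|^2$ over all biases. The estimate uses $2|\gamma|$ examples. One further example for each edge of $F$ makes the integral converge. The total is $2|S|\le2C$. Appendix B gives the construction.

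### 4.3 The Obstruction Below 2C Labels

Take features $0,e_1,\dots,e_C$, with class indices read modulo $C$. Let $\mathcal K$ be the set of $\xi=(u,u')\in\mathbb R_+^{2C}$ with total mass at most one. The client $P_\xi$ puts mass $u_j$ on $(e_j,j)$, mass $u'_j$ on $(e_j,j+1)$, and the remainder on $(0,1)$. Thus feature $e_j$ confuses two adjacent classes.

Biases produce odds $w_j=e^{b_{j+1}-b_j}$, whose product is one. Accordingly, define the compact set

$$\mathcal N=\Big\{\xi\in\mathcal K:\ u'_j=w_ju_j\text{ for some }w\in[1/8,8]^C\text{ with }\prod_jw_j=1\Big\}.$$

Let $\xi^0$ have $u_j=\tau:=10^{-4}C^{-6}$ for all $j$ and odds $w^0=(2,1,\dots,1)$.

**Proposition 6** (Polynomial obstruction). *If a polynomial $f$ of degree at most $2C-1$ satisfies $f\ge0$ on $\mathcal K$ and $f\le1$ on $\mathcal N$, then $f(\xi^0)\le2$.*

The mean of a statistic of $n$ examples is a polynomial of degree at most $n$ in $\xi$. By duality, a population in which a quarter of the clients equal $P_{\xi^0}$ can therefore imitate a population supported on $\mathcal N$.

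## 5 CONCLUSION

Both levels of the capacity hierarchy admit distribution-free certificates against norm-bounded heads. With fixed local sample size, shared sufficiency costs order $\varepsilon^{-4}$ clients and needs two labels from each. Sufficiency of unknown class biases costs order $\varepsilon^{-4C}$ clients and needs $2C$ labels from each.

Theorem 3 does not determine the dependence on $B$, and it leaves a factor $n^4(\log n)^{2C}$ when $n$ grows. Its lower bounds use logit ranges that grow with $\log M$, so scores of small range may be easier. Its certificate is not computationally efficient in $C$, and we prove its nonvacuity only for exact populations. We report no experiments.

## A PROOFS FOR THE SHARED CERTIFICATE

Two elementary facts are used throughout. For $\lambda\in[0,1]$, let $\kappa_k(\lambda)=\sum_{i=0}^{k-1}(1-\lambda)^i$. Since $(1-\lambda)^k\le1/(1+k\lambda)$,

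$$\frac{k}{1+k\lambda}\le\kappa_k(\lambda)\le\min(k,1/\lambda).\tag{4}$$

Next, suppose that $\Pi_0$ is exact and $\Pi_1$ has mean gain above $\varepsilon$. Let $\mu_0,\mu_1$ be the corresponding laws of one client's sample. A certificate forces $\mathrm{TV}(\mu_0^{\otimes M},\mu_1^{\otimes M})\ge1/3$. Subadditivity and Pinsker's inequality then give

$$M\ge\frac1{3\,\mathrm{TV}(\mu_0,\mu_1)},\qquad M\ge\frac2{9\,\chi^2(\mu_1\|\mu_0)}.\tag{5}$$

### A.1 Proof of Proposition 4

**Mean.** We have $\mathbb Ew_{t+1}=(I-\Sigma)\mathbb Ew_t+m$, so $\mathbb ET=\sum_{k=1}^{n-1}m^\top\kappa_k(\Sigma)m$. By (4),

$$\frac{n-1}{2(\lambda+1/n)}\le\sum_{k=1}^{n-1}\kappa_k(\lambda)\le\frac{2n}{\lambda+1/n}.$$

Applying this to the eigenvalues of $\Sigma$ gives the first part of (1).

**Second moment.** Expanding the update gives $\|w_{t+1}\|^2\le\|w_t\|^2+1-\alpha_t^2$. Hence $\sum_t\alpha_t^2\le n$ and $\|w_t\|^2\le t-1$. The martingale $\sum_t\langle w_t,X_t-m\rangle$ therefore has second moment at most $n$. By Cauchy–Schwarz, the remainder satisfies

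$$\mathbb E\Big(\sum_t\langle w_t,m\rangle\Big)^2\le nQ\sum_t\mathbb E\big[\alpha_t^2+\|w_t\|^2/n\big]\le\tfrac32n^2Q .$$

This proves (1).

**Gain.** Fix $\|W\|_F\le B$ and put $\beta=2B$. Let $f=\sqrt2\langle W,\phi(Z,Y)\rangle$, and define $f'$ in the same way from $Y'$. Then $|f|,|f'|\le\beta$ and $\mathbb E[f'\mid Z]=0$. The gain from $W$ equals $\mathbb Ef-\mathbb E\log\mathbb E[e^{f'}\mid Z]$.

Jensen's inequality and the bound $e^x\ge1+x+x^2/3$ on $[-1,1]$ give

$$\log\mathbb E[e^{f'}\mid Z]\ge\beta\log\mathbb E[e^{f'/\beta}\mid Z]\ge\frac{\mathbb E[f'^2\mid Z]}{4\beta}.$$

Set $\Delta=f-f'+(f^2-f'^2)/(8\beta)$. By the definition of $\Phi$, we have $\Delta=\langle v,X\rangle$ for a vector with $\|v\|\le5B$. Also $\Delta^2\le4(f^2+f'^2)$. The gain from $W$ is therefore at most

$$\mathbb Ef-\frac{\mathbb Ef'^2}{4\beta}\le\mathbb E\Delta-\frac{\mathbb E\Delta^2}{32\beta}\le\sqrt{Q\,\mathbb E\Delta^2}+5B\sqrt{Q/n}-\frac{\mathbb E\Delta^2}{32\beta}.$$

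Maximizing over the value of $\mathbb E\Delta^2$ gives the first part of (2).

**Comparison with KL.** Now take $\Delta=\langle(\Sigma+I/n)^{-1}m,X\rangle$, so that $\mathbb E\Delta=Q$ and $\mathbb E\Delta^2\le Q$. Let $\nu$ be the law of $(Z,Y,Y')$ and $\nu'$ the law of $(Z,Y',Y)$. Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Since $\Delta$ is antisymmetric in the labels,

$$Q^2=\Big(\tfrac12\int\Delta\,d(\nu-\nu')\Big)^2\le\mathbb E\Delta^2\cdot H^2(\nu,\nu').$$

Both laws are within Hellinger distance $\sqrt{\mathbb E\,\mathrm{KL}}$ of the law in which both labels are drawn from $h$. Thus $Q\le4\,\mathbb E\,\mathrm{KL}$. ∎

### A.2 Upper Bound in Theorem 2

By discarding examples, we may assume $n\le L$. Put $\bar Q=\mathbb E_\Pi Q$ and $q_0=n/(100L^2)$. The server certifies if the average of $T$ is at most $nq_0/8$.

If $\mathbb E_\Pi G_{\rm Sh}>\varepsilon$, then (2) and Jensen's inequality give $\bar Q>q_0$. By (1) and Chebyshev's inequality, the probability of certifying is at most

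$$\frac{64(2n+3n^2\bar Q)}{Mn^2\bar Q^2}\le\frac{KL^4}{Mn^3}.$$

If the mean excess Bayes loss is at most $q_0/128$, then $\bar Q\le q_0/32$ and $\mathbb ET\le nq_0/16$. Chebyshev's inequality again bounds the probability of abstaining by $KL^4/(Mn^3)$. ∎

### A.3 Lower Bounds in Theorem 2

We use two classes. Any further classes receive score $-\Lambda$, and we let $\Lambda\to\infty$ with $M$ fixed. The sample laws of the exact populations converge in total variation, and the gains below converge, so (5) still applies.

**One label.** Let $Z=1$ and $s=0$. Give each client a constant label chosen by a fair coin. A single example then has the same law as under the exact population. Logit corrections $\pm1/7$ gain $\log\frac{2}{1+e^{-2/7}}>1/8$. Thus $M_{\rm Sh}(1)=\infty$.

**The term $L$.** Let $Z=1$ and $s=(s_1,0)$. Replace a fraction $1/L$ of the exact clients by clients whose label is always $2$. Their gain tends to $\sqrt2B$ as $s_1\to\infty$. By (5), $M\ge L/3$.

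**The term $L^4/n^3$.** By the preceding bound, we may assume $n\le L/500$. Put $k=16B^2$, $\varepsilon'=500\varepsilon$ and $\lambda=\varepsilon'n/k\le1$. Take $s=0$ and $p\ge n+k$.

For each client, each feature $e_j$ is independently *heavy* with probability $n/p$, *light* with probability $k/p$, and otherwise absent. Heavy features have weight $1$, light features have weight $\lambda$, and the origin has weight $2n$. The feature law is proportional to these weights. Under $\Pi_0$ all labels are fair coins. Under $\Pi_1$ each light feature instead carries one fixed label, chosen by a fair coin.

By the Markov and Chebyshev inequalities, with probability at least $1/2$ there are at most $4n$ heavy features and between $k/2$ and $3k/2$ light ones. The light features then have mass at least $\varepsilon'/15$. Corrections $\pm1/7$ on their columns have norm at most $B$. Hence the mean gain under $\Pi_1$ is at least $\varepsilon'/240$.

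First give each client a Poisson number of examples, with mean equal to its total weight. The label counts are then independent across features. At one feature, the two count laws agree when the total count $r$ is at most one. For $r\ge2$, their squared differences sum to at most $2(k/p)^2(\lambda^r/r!)^2$. Each such outcome has null probability at least $(n/p)e^{-1}2^{-r}/r!$.

The $\chi^2$ divergence per feature is thus at most $Kk^2\lambda^4/(pn)$. For the whole client it is at most

$$\exp(Kk^2\lambda^4/n)-1\le K'n^3/L^4,$$

with $K'$ universal.

Now condition on receiving at least $n$ examples, and retain $n$ of them in random order. This event has the same probability under both hypotheses, and it has probability at least $1/2$ for every client. Conditioning at most doubles $\chi^2$, and subsampling cannot increase it. The result is the law of $n$ independent examples from a reweighted population. The null remains exact, and the mean gain of the alternative is at least $\varepsilon'/480>\varepsilon$. Apply (5). ∎

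## B THE PRIOR-AWARE CERTIFICATE

Here $K_C$ denotes a quantity of size $C^{O(C)}$, which may change from line to line.

### B.1 Proof of Proposition 5

Suppose that $P(\cdot\mid z)=\operatorname{softmax}(s(z)+\beta)$. Then $P(i\mid z)q_j^b(z)$ equals $e^{\beta_i-b_i}$ times an expression symmetric in $i,j$. The two terms in (3) are therefore equal. This calculation also holds for complex $b$ wherever $q^b$ is defined.

For the second claim we use a fact about circulations, that is, nonnegative edge weights with equal inflow and outflow at each vertex.

> In a circulation on at most $C$ vertices, an edge of weight $x>0$ lies on a simple cycle whose edges all have weight at least $4x/C^2$.

To see this, consider the vertices reachable from the head of the edge through edges of that weight. If this set missed the tail, its inflow would be at least $x$. Its outflow uses at most $C^2/4$ edges and would be less than $x$.

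**Optimal biases give a circulation.** Deleting classes of probability zero changes neither infimum in $G_{\rm PA}$. On the remaining classes, $R_P(s+b)$ has a minimizer $b^*$ because $s$ is bounded. Evaluate all flows at $b^*$.

Stationarity says that $a$ is a circulation. The negative gradient in $W$ at $W=0$ has rows $\sum_j(m_{ij}-m_{ji})$. With $\delta=\max_{i,j}\|m_{ij}-m_{ji}\|$, convexity gives $G_{\rm PA}\le BC^{3/2}\delta$. Hence $\delta\ge C^5t$.

**Restriction to a component.** Let $\Gamma$ be the graph of edges with $a_{ij}\ge t$. By the circulation fact, edges between different strong components of $\Gamma$ have weight below $C^2t/4$.

Restricting the softmax to a component $S$ increases $q_j$, for $j\in S$, by at most $\sum_{k\notin S}q_k$. For $i,j\in S$, it therefore increases $a_{ij}$, and changes $m_{ij}$ in norm, by at most

$$\eta=C^3t/4\le\delta/(4C^2).$$

**Case 1: some $|a_{ij}-a_{ji}|\ge\delta/4$.** The weights $(a_{ij}-a_{ji})_+$ form a circulation. They contain a cycle $\gamma$, of length at least three, with all weights at least $\delta/C^2$. This cycle lies in one component $S$. After restriction to $S$, we still have $a_{ij}\ge a_{ji}+t$ along $\gamma$. For any $e_1\in\gamma$ it follows that

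$$D_\gamma\ge t\prod_{e\ne e_1}a_e\ge t\prod_{e\ne e_1}A_e/2.$$

**Case 2: all $|a_{ij}-a_{ji}|<\delta/4$.** Take $i,j$ attaining $\delta$, and let $\gamma$ be their two-cycle. Since $\|m_{ij}\|\le a_{ij}$, both $a_{ij}$ and $a_{ji}$ are at least $3\delta/8$. Thus $\gamma$ lies in one component $S$. Use the identity

$$a_{ji}m_{ij}-a_{ij}m_{ji}=a_{ji}(m_{ij}-m_{ji})+(a_{ji}-a_{ij})m_{ji}$$

and its version with $i,j$ exchanged. After restriction they give

$$\|D_\gamma\|\ge\max(a_{ij},a_{ji})\,(3\delta/4-3\eta)\ge tA_{ij}/2 .$$

In either case, take $b=b^*|_S$. Let $F$ list the edges of an inward and an outward spanning forest of $\Gamma|_S$, both rooted at the vertices of $\gamma$. ∎

### B.2 The Client's Message

Assume $2C\le n\le L$. Form $2C$ disjoint blocks of $N=\lfloor n/(2C)\rfloor$ examples. There are at most $K_C$ patterns. For each pattern, let

$$\Omega=\{\zeta\in\mathbb C^S:\ \zeta_{\min S}=0,\ |\operatorname{Im}\zeta_j|\le1\text{ for all }j\},$$

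equipped with Lebesgue measure, and write $b=\operatorname{Re}\zeta$. Since $\cos1>1/2$, the function $q^\zeta$ is holomorphic on $\Omega$ and satisfies $|q_j^\zeta|\le2q_j^b$.

Given a block and a pair $i,j$, define

$$c_r=\mathbf 1\{Y_r=i\}q_j^b(Z_r)+\mathbf 1\{Y_r=j\}q_i^b(Z_r),$$

$$\hat a_{ij}(\zeta)=\sum_{r=1}^N\mathbf 1\{Y_r=i\}q_j^\zeta(Z_r)\prod_{r'<r}(1-c_{r'}).$$

Define $\hat m_{ij}$ by inserting the factor $Z_r$ in each summand. These estimators have norm at most $2$. Their means are $\kappa_N(A_{ij}(b))$ times $a_{ij}(\zeta)$ and $m_{ij}(\zeta)$, respectively.

Substitute them into (3), using one block per edge of $\gamma$, so that the factors within each product are independent. Because $A_{ij}$ is symmetric, the result $\hat D$ satisfies

$$\|\hat D\|\le2^{C+1},\qquad\mathbb E\hat D(\zeta)=\kappa(b)D_\gamma(\zeta),\qquad\kappa(b):=\prod_{e\in\gamma}\kappa_N(A_e(b)).$$

Compute two copies $\hat D_1,\hat D_2$ on disjoint blocks. Assign one further block to each edge of $F$, and set

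$$\hat w(b)=\prod_{(i,j)\in F}\Big[1-\prod_{r=1}^N\big(1-\mathbf 1\{Y_r=i\}q^b_j(Z_r)\big)\Big],$$

where each factor uses its own block. By (4), the factor for an edge $e$ has mean at least $Na_e/(1+Na_e)$.

Define the *violation* of a set of examples as the maximum of zero and all sums

$$\sum_{r=1}^k\big[s_{Y_{r+1}}(Z_r)-s_{Y_r}(Z_r)\big],\qquad Y_{k+1}:=Y_1,\tag{6}$$

over ordered lists of $2\le k\le C$ of its examples with distinct labels. Let $V$ be the violation of the whole sample. Let $V_1,V_2\le V$ be the violations of the blocks used by $(\hat D_1,\hat w)$ and by $(\hat D_2,\hat w)$.

For a threshold $v$ chosen below, the client sends

$$U=\mathbf 1\{V>v\}+\sum_{\text{patterns}}\mathbf 1\{V_1\le v\}\mathbf 1\{V_2\le v\}\operatorname{Re}\int_\Omega\langle\hat D_1,\hat D_2\rangle\,\hat w\,d\zeta,\tag{7}$$

where the inner product is Hermitian.

### B.3 Size and Mean of the Message

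**Lemma 7** (Convergence). *For each pattern,*

$$\int_\Omega|\langle\hat D_1,\hat D_2\rangle|\,\hat w\,d\zeta\le K_C(V_1+\log n)^C.$$

*Proof.* For an edge $e=(i,j)$ and its block, put

$$x_e=b_j-b_i+\log N+\max_{r:Y_r=i}\,[s_j(Z_r)-s_i(Z_r)].$$

Every factor associated with $e$ has norm at most $2\min(1,e^{x_e})$. If the block has no label $i$, the factor vanishes and its term can be omitted.

The factor $\hat D_2$ and the volume of the imaginary directions are bounded by $K_C$. It therefore suffices to bound $\int e^{-\sum_e(x_e)_-}db$, where $e$ ranges over $F$ and one orientation of $\gamma$. This graph is strongly connected for either orientation.

The biases cancel around a cycle, so the sum of $x_e$ over any simple cycle is at most $V'=V_1+C\log N$. Every edge lies on such a cycle. Thus $\sum_e(x_e)_-\le r$ implies $|x_e|\le V'+r$ for all $e$.

The values $x_e$ on an undirected spanning tree are coordinates for $b$ with unit Jacobian. With $d=|S|-1$, the integral is at most

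$$\int_0^\infty e^{-r}\big(2(V'+r)\big)^d\,dr\le\big(2(V'+d)\big)^d.\qquad∎$$

**Lemma 8** (Signal). *For every client, with $t=G_{\rm PA}(P)/(BC^7)$,*

$$\mathbb EU\ge\psi(t):=2^{-2C-3}\,t^2\Big(\frac{Nt}{15(1+Nt)}\Big)^{2C-2}.$$

*Proof.* Fix a pattern. Let $u(\zeta)$ be the conditional mean of $\hat D_1(\zeta)\mathbf 1\{V_1\le v\}$ given the blocks assigned to $F$. Given those blocks, the two truncated copies are independent and identically distributed. Lemma 7 justifies Fubini's theorem, so the pattern contributes $\int_\Omega\mathbb E[\hat w\|u\|^2]\,d\zeta\ge0$ to $\mathbb EU$. This settles the case $t=0$.

The bound $\|\hat D_1\|\le2^{C+1}$ also gives

$$\mathbb E[\hat w\|u\|^2]\ge\mathbb E[\hat w]\,\kappa^2\|D_\gamma\|^2-2^{2C+3}\,\mathbb P(V>v).\tag{8}$$

For $t>0$, take the pattern and the point $b^\circ$ from Proposition 5, shifted so that $b^\circ_{\min S}=0$. Consider the unit polydisc around $b^\circ$ in $\Omega$. On it, each $a_e(\operatorname{Re}\zeta)$ is within a factor $\exp(2)<7.5$ of $a_e(b^\circ)$.

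Put $\vartheta=Nt/(15(1+Nt))$. By (4), throughout the polydisc each factor of $\hat w$ has mean at least $\vartheta$, and

$$\kappa_N(A_e(\operatorname{Re}\zeta))\,A_e(b^\circ)/2\ge\vartheta\qquad(e\in\gamma).$$

For the edge $e_1$ we use only $\kappa_N\ge1$.

Since $D_\gamma$ is holomorphic, the average of $\|D_\gamma\|^2$ over the polydisc is at least $\|D_\gamma(b^\circ)\|^2$. The first term on the right of (8) therefore has average at least

$$t^2\vartheta^{2(|\gamma|-1)+|F|}\ge t^2\vartheta^{2C-2}.$$

The left side of (8) is nonnegative, and the polydisc has volume at least one. Its integral over $\Omega$ is thus at least $2^{-2C-3}$ times its polydisc average, and hence at least $\psi(t)-\mathbb P(V>v)$. The first term of (7) compensates for the subtracted probability. ∎

### B.4 Upper Bound in Theorem 3(b)

Put $t_0=1/(2C^7L)$ and $\mu=\psi(t_0)$. Then

$$K_C^{-1}L^{-2}(n/L)^{2C-2}\le\mu\le L^{-2}.$$

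Since $\psi(t)/t$ is increasing, $\psi(t)\ge\mu(t-t_0)/t_0$ for all $t\ge0$. By Lemma 8, a mean gain above $\varepsilon$ implies $\mathbb EU\ge\mu$.

Now consider an exact client. For a fixed list of distinct sample indices, the exponential of (6) equals $\prod_rP(Y_{r+1}\mid Z_r)/P(Y_r\mid Z_r)$, because the biases cancel. This ratio has mean one. Summing over lists gives $\mathbb Ee^V\le n^{C+1}$.

Let $U^\circ$ be the sum of the real parts of the integrals in (7), without indicators. By Lemma 7, both $|U|$ and $|U^\circ|$ are at most $H=K_C(V+\log n)^C$. The exponential moment gives $\mathbb EH^2\le\sigma^2$ for a deterministic $\sigma^2=K_C(\log n)^{2C}\ge1$.

All defects vanish, so $\mathbb EU^\circ=0$. Since $U=U^\circ$ when $V\le v$,

$$|\mathbb EU|\le2\sigma\,(n^{C+1}e^{-v})^{1/2}=\mu/4\qquad\text{for }v=\log\big(64\sigma^2n^{C+1}/\mu^2\big).$$

This threshold is $O(C\log L)$. For every client, exact or not, Lemma 7 now gives

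$$U^2\le K_C(\log L)^{2C}\le K_CL.$$

The server certifies if the average of $U$ is at most $\mu/2$ and the average of $U^2$ is at most $8\sigma^2$. The Markov and Chebyshev inequalities give three bounds.

- An exact population is refused with probability at most $1/8+16\sigma^2/(M\mu^2)$.
- A population with mean gain above $\varepsilon$ and $\mathbb EU^2\le16\sigma^2$ is certified with probability at most $64\sigma^2/(M\mu^2)$.
- A population with $\mathbb EU^2>16\sigma^2$ is certified with probability at most $4\mathbb EU^4/(M(\mathbb EU^2)^2)\le K_CL/M$.

Hence $M=K_C\sigma^2/\mu^2\le K_C\,n^4(\log n)^{2C}(L/n)^{4C}$ clients suffice. ∎

## C PRIOR-AWARE LOWER BOUNDS

### C.1 Proof of Proposition 6

**Step 1: lines that meet $\mathcal N$ in $C$ points.** Put

$$A(t)=\prod_{j=1}^C(t+j),\qquad\tilde A(t)=A(t)-\frac1{8(3C)^C}\prod_{j=1}^C(t-j).$$

At $t=-\frac12,-\frac32,\dots,-C-\frac12$, the values of $A$ alternate in sign and have magnitude at least $1/4$, while $|\tilde A-A|\le1/8$. Thus $\tilde A$ has roots $-r_j$ with $|r_j-j|<1/2$. The number $\theta=\tilde A(\frac12)/A(\frac12)$ satisfies

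$$|\theta-1|^{-1}=8(2C+1)(3C)^C .$$

Let $\rho=1/(6C^2)$. Fix $u\in[0,\rho]^C$ and $w\in[1/4,2]^C$ with $\prod_jw_j=\theta$. Define a line $\xi(t)$ by

$$u_j(t)=u_j\frac{t+j}{\frac12+j},\qquad u'_j(t)=w_ju_j\frac{t+r_j}{\frac12+r_j}.$$

For $\frac12\le t\le C+\frac12$, the total mass is at most $3C\rho(C+1)\le1$, so $\xi(t)\in\mathcal K$. The odds stay within a factor $2$ of $w_j$, and their product is $\tilde A(t)/A(t)$. Hence $\xi(1),\dots,\xi(C)\in\mathcal N$.

The finite difference of order $2C$ annihilates $f\circ\xi$:

$$\sum_{i=0}^{2C}(-1)^i\binom{2C}{i}f\Big(\xi\Big(\frac{i+1}2\Big)\Big)=0 .$$

The values of $f$ are nonnegative for even $i$ and at most one for odd $i$. Therefore $0\le f(\xi(\frac12))\le4^C/2$.

**Step 2: coefficient bounds.** Substitute $u'_j=w_ju_j$ and expand $f=\sum_\alpha u^\alpha f_\alpha(w)$. Here $|\alpha|\le2C-1$, and $f_\alpha$ has degree at most $\alpha_j$ in $w_j$.

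Markov's polynomial inequality states that $\max|g'|\le2k^2\rho^{-1}\max|g|$ on $[0,\rho]$ when $\deg g\le k$ (Borwein & Erdélyi, 1995). Applying it repeatedly, with $H=48C^4$, gives

$$|f_\alpha(w)|\le\frac{H^{|\alpha|}}{\alpha!}\max_{u\in[0,\rho]^C}|f|.\tag{9}$$

For an index $j$, obtain $w'$ and $w''$ from $w^0$ by multiplying coordinate $j$ by $1/2$ and by $\theta/2$, respectively. The maximum in (9) is at most $1$ at $w'$ by hypothesis. It is at most $4^C/2$ at $w''$ by Step 1.

If some $\alpha_j=0$, then $f_\alpha(w^0)=f_\alpha(w')$. Otherwise $C\le|\alpha|\le2C-1$, so some $\alpha_j=1$. In that case $f_\alpha$ is affine in $w_j$, and

$$f_\alpha(w^0)=f_\alpha(w')+\frac{f_\alpha(w'')-f_\alpha(w')}{\theta-1}.$$

Since $4^C/|\theta-1|\le(84C)^C$, both cases give $|f_\alpha(w^0)|\le(84CH)^{|\alpha|}/\alpha!$. Summing over $\alpha$ yields

$$f(\xi^0)\le\exp(84C^2H\tau)=e^{0.4032}<2.\qquad∎$$

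### C.2 Proof of Theorem 3(a)

**Matching populations.** Let $\nu(\xi)=P_\xi^{\otimes(2C-1)}$, viewed as a finite-dimensional vector. We claim that the compact convex sets

$$\operatorname{conv}\nu(\mathcal N)\qquad\text{and}\qquad\tfrac14\nu(\xi^0)+\tfrac34\operatorname{conv}\nu(\mathcal K)$$

intersect. Otherwise, strict separation gives a polynomial $f$ of degree at most $2C-1$ with

$$\max_{\mathcal N}f<\tfrac14f(\xi^0)+\tfrac34\min_{\mathcal K}f.$$

Subtracting $\min_{\mathcal K}f$ and rescaling so that $f(\xi^0)=4$ contradicts Proposition 6.

There are therefore finitely supported populations $\Pi_0$ on $\mathcal N$ and $\Pi_1$ on $\mathcal K$, with $\Pi_1(\{\xi^0\})\ge1/4$, whose samples of size at most $2C-1$ have identical laws.

**The score.** Call the $2C+1$ atoms of Section 4.3 *allowed*. Set $s_y(z)=0$ on allowed pairs and $s_y(z)=-\Lambda$ otherwise. On the features used, this agrees with an affine head.

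For $\xi\in\mathcal N$, choose $b$ with $b_{j+1}-b_j=\log w_j$. The PA-exact client with these biases and the same feature law is within total variation $C8^Ce^{-\Lambda}$ of $P_\xi$. Replace each client of $\Pi_0$ by this exact client.

**The gain.** Consider $P_{\xi^0}$ and any $b$. Removing the disallowed labels from the softmax lowers the loss. The fitted log-odds $b_{j+1}-b_j$ sum to zero, while the true log-odds sum to $\log2$. At some feature they therefore differ by at least $(\log2)/C$.

That feature has mass at least $2\tau$, and the logistic function has slope at least $1/6$ on $[-1.05,1.05]$. Pinsker's inequality gives

$$\inf_bR_{P_{\xi^0}}(s+b)\ge H(Y\mid Z)+\frac{\tau}{20C^2}.\tag{10}$$

Adding $\log2$ to the score of class $2$ at feature $e_1$ is a correction of norm below $B$. It achieves loss at most $H(Y\mid Z)+Ce^{-\Lambda}$. Thus $\mathbb E_{\Pi_1}G_{\rm PA}>\varepsilon$ when $\Lambda\ge KC$. By (5),

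$$M\ge\frac{e^\Lambda}{3nC8^C}\ge e^{\Lambda-KC}.$$

For $\Lambda<KC$ the claim is trivial. ∎

**No other shared score helps.** Exchanging $u$ and $u'$ preserves both $\mathcal N$ and the equality of sample laws. We may therefore average each population with its mirror image. The alternative then gives mass at least $1/8$ to each of two clients whose log-odds sum to $\log2$ and $-\log2$.

For any shared score, the sum of the fitted log-odds does not depend on the biases. It misses one of these two values by at least $\log2$. The argument for (10) shows that every prior-aware predictor has mean excess Bayes loss at least $\tau/(160C^2)>\varepsilon$.

### C.3 Lower Bound in Theorem 3(b)

Start from the matching populations on $\mathcal N$ and $\mathcal K$, and put $\lambda=10^7C^8\varepsilon\le1$. Replace each client $P_\xi$ by $P_{\lambda\xi}$. Equivalently, each example is *active* with probability $\lambda$ and is then drawn from $P_\xi$. Inactive examples equal $(0,1)$.

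Mix each population equally with one masking client. Its examples are active with probability $1/n$ and are then uniform on the $2C+1$ allowed atoms. The new null population remains supported on $\mathcal N$.

As $\Lambda\to\infty$ with $M$ fixed, the sample law of its exact replacement converges to that of this null population. The argument for (10) shows that the limiting mean gain of the alternative is at least $\lambda\tau/(160C^2)>\varepsilon$. We may therefore apply (5).

Reveal which examples are active, which can only increase $\chi^2$. The two laws agree on outcomes with fewer than $2C$ active examples. Let $\beta_x(k)$ be the probability that a $\mathrm{Binomial}(n,x)$ variable equals $k$. Bounding the null probabilities from below by the masking client's contribution gives

$$\chi^2\le\sum_{k=2C}^n\frac{\beta_\lambda(k)^2(2C+1)^k}{\beta_{1/n}(k)}\le4\sum_{k\ge2C}\frac{y^k}{k!},\qquad y:=3C(n\lambda)^2 .$$

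The second inequality uses $(1-1/n)^n\ge1/4$ and $\binom nk\le n^k/k!$.

If $y\le1$, then $\chi^2\le\frac29y^{2C}$, and (5) gives $M\ge y^{-2C}$. If $y>1$, the same bound is trivial. Substituting the value of $\lambda$ gives $M\ge\big(c/(C^9n\varepsilon)\big)^{4C}$. ∎
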